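# Inside the Equivalence Class: Tilting and Freezing of the KD-BIRL Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reward functions explain the same expert behavior, and Bayesian inverse reinforcement learning (IRL) is meant to report this ambiguity. Kernel density Bayesian IRL (KD-BIRL) estimates its likelihood from training tasks with known rewards. Its existing guarantee says that posterior mass moves to the equivalence class of the true reward. We ask how the mass is distributed *inside* that class. For optimal experts in any finite Markov decision process, we find the limit in every polynomial growth regime of the sample sizes and shrinking bandwidths.

Let $n$ be the number of test demonstrations, $N$ the effective number of training demonstrations per kernel window, $q$ the density of training rewards, $d$ the reward dimension, and $k+1$ the number of states the expert visits. The posterior is asymptotically correct in total variation if and only if $n/N\to0$. When $n\gg N$, it is multiplied by $q^{k/2}$, which greatly amplifies any imbalance among the training tasks. If $k>d$, there is a second, explicit threshold. Beyond it the posterior collapses to a single random reward, whose law is proportional to $q^{(k-d)/2}$ and does not depend on the prior. We also identify the limits at both thresholds. In every regime the expected value difference tends to zero, so that metric does not reveal these effects.

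## 1 Introduction

The goal of IRL is to recover a reward from observed behavior. This problem rarely has one answer: an optimal policy typically remains optimal on a whole cone of rewards (Ng & Russell, 2000). These rewards may recommend different actions once the environment changes. Bayesian IRL (Ramachandran & Amir, 2007) keeps all of them, and with enough demonstrations its posterior becomes the prior restricted to the cone.

Mandyam et al. (2024) introduced KD-BIRL for applications that supply demonstrations from training tasks with known rewards. The method replaces the likelihood by a conditional kernel density estimate (CKDE). Their consistency theorem says that the posterior concentrates near the equivalence class of the true reward. Their main evaluation metric, expected value difference (EVD), is zero throughout that class. Neither tells us whether KD-BIRL describes the remaining ambiguity correctly.

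There is reason to doubt that it does. The true likelihood is constant on the class. Inside the class, apart from boundary effects, every variation of the estimated likelihood is noise from the training set. Each additional test demonstration magnifies that same noise.

Our contributions are as follows.

1. We determine every joint limit of the KD-BIRL posterior under polynomial growth of the sample sizes and inverse bandwidths (Theorem 5.2). There are three phases, *correct*, *tilted* and *frozen*, separated by two critical windows with explicit limits.
2. We deduce consistency in all these regimes, and a necessary and sufficient condition for agreement with the exact posterior (Corollary 5.3). Subsampling the test demonstrations enforces this condition.
3. We show that a fixed reward bandwidth also erases the ambiguity. With Gaussian training rewards and prior, and unlimited training data, the posterior converges in direction to the maximum-margin reward (Theorem 5.4).

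Section 2 covers earlier work and Section 3 fixes the setting. Section 4 explains the two thresholds, and Section 5 states the results. Section 6 gives an example and Section 7 concludes. Proofs are in Appendix A.

## 2 Related Work

**IRL with reward-labeled tasks.** The closest work is Mandyam et al. (2024). Their argument replaces the CKDE by its limit and then applies Schwartz's theorem, so it addresses the case where the training set grows first. It assumes a twice differentiable likelihood, whereas optimal experts in a finite environment have a piecewise constant one. Schwarzer et al. (2025) regress rewards directly on behavior. They prove convergence to the posterior mean for a fixed number of test trajectories. We let both datasets grow and describe the whole posterior.

**Partial identification and estimated likelihoods.** It is classical that data do not revise the prior within an identified set (Poirier, 1998; Moon & Schorfheide, 2012). For approximate likelihoods, Stuart & Teckentrup (2018) and Frazier et al. (2024) give conditions under which the approximation error is harmless. Hermans et al. (2022) document overconfidence empirically. For KD-BIRL we find the exact threshold, and we compute the posterior beyond it. To our knowledge, the two powers of $q$ and the transition between them are new.

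**Freezing and small values of random fields.** Condensation of a random Gibbs measure onto a few states is familiar from the random energy model (Derrida, 1981). Here the relevant states are near-zeros of a vector-valued field. Yakir & Zeitouni (2021) and Cook & Nguyen (2021) study such near-zeros for random trigonometric polynomials. We borrow their ideas of linearizing near a small value and of using a joint local limit theorem for value and derivative. Our field is a kernel sum over a random design, in arbitrary dimension, and we also need the Gibbs weights.

**Maximum-margin rewards.** Rosset et al. (2003) show that rapidly decaying losses select maximum-margin solutions as regularization vanishes. The same mechanism drives Theorem 5.4. The reward selected there is the *incenter* that Zattoni Scroccaro et al. (2024) proposed for inverse optimization.

## 3 Preliminaries

### 3.1 Experts and equivalence classes

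Fix a finite Markov decision process $(\mathcal S,\mathcal A,P,\gamma)$ with $\gamma\in(0,1)$ and an initial distribution. Rewards are $R_w(s,a)=w^\top\phi(s,a)$ with $w\in\mathbb R^d$. One-hot features give tabular rewards. The expert for $w$ is greedy with respect to the optimal action-value function $Q^\star_w$ and breaks ties by a fixed order on actions.

A demonstration is a state-action pair drawn from the expert's normalized discounted occupancy measure. The two versions of KD-BIRL record either the pair or its feature vector. Accordingly, let $\mathcal X$ be $\mathcal S\times\mathcal A$ or $\phi(\mathcal S\times\mathcal A)$, and let $\mu_w$ be the law of a demonstration on $\mathcal X$.

The feature means of all policies form a polytope. Call $w$ *generic* if it has a unique maximizer in this polytope. Almost every $w$ is generic.

Fix a compact convex parameter set $W$ and a generic $w^\star$ in its interior. Write $\mu_\star=\mu_{w^\star}$. Up to a null set, the equivalence class of $w^\star$ is

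$$\Omega=\{w\in\operatorname{int}W:\ w\text{ is generic and }\mu_w=\mu_\star\}.$$

Let $\mathcal X_\star$ be the support of $\mu_\star$, and assume $k=|\mathcal X_\star|-1\ge1$. When $\mathcal X=\mathcal S\times\mathcal A$, the expert visits exactly $k+1$ states.

### 3.2 Problem Setting

There are $T$ training rewards $w_1,\dots,w_T$, drawn independently from a density $q$ on $W$. Task $j$ supplies independent demonstrations $x_{j1},\dots,x_{j\ell}\sim\mu_{w_j}$. Here $\ell\ge1$ is fixed, and $m=T\ell$. Independently, the test task supplies i.i.d. demonstrations $x^e_1,\dots,x^e_n\sim\mu_\star$. Both $q$ and the prior density $p$ are continuous and positive on $W$.

### 3.3 Conditional kernel density estimation

Let $\kappa(u)=e^{-|u|^2/2}$, and let $d_s$ be a metric on $\mathcal X$. With bandwidths $h$ for rewards and $h_s$ for demonstrations, the KD-BIRL likelihood and posterior are

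$$
\widehat p(x\mid w)=\frac{\sum_{j,i}\kappa\big(d_s(x,x_{ji})/h_s\big)\,\kappa\big((w-w_j)/h\big)}{\ell\sum_j\kappa\big((w-w_j)/h\big)},
\qquad
\Pi(dw)\propto p(w)\prod_{i=1}^n\widehat p(x^e_i\mid w)\,dw .
$$

Except in Theorem 5.4, we let $m,n\to\infty$ and assume that, for some fixed $c_0>0$,

$$
h,h_s\le m^{-c_0},\qquad mh^d\ge m^{c_0},\qquad n\le m^{1/c_0}. \tag{1}
$$

We write $\Rightarrow$ for convergence in distribution. Spaces of measures on $W$ carry the weak topology.

## 4 Methods

Two scales govern the posterior:

$$
N=(4\pi)^{d/2}mh^d,\qquad
n_c=\begin{cases}N\,h^{-2d/(k-d)},&k>d,\\ \infty,&k\le d.\end{cases}
$$

This section explains them informally. The proofs do not rely on it.

At $w\in\Omega$, the CKDE averages about $Nq(w)$ draws from $\mu_\star$. Its error is a $k$-dimensional vector of size $(Nq(w))^{-1/2}$. The likelihood is large where the estimate falls within $n^{-1/2}$ of the empirical test distribution. For $n\ll N$ this happens throughout $\Omega$. For $n\gg N$ it has probability of order $(Nq(w)/n)^{k/2}$, which suggests a tilt by $q^{k/2}$.

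This averaging requires many such coincidences. There are about $h^{-d}$ kernel windows. On each one, the estimate traces a $d$-dimensional surface in $k$ dimensions. If $k>d$, that surface passes close enough with probability of order $(N/n)^{(k-d)/2}$. The expected number of coincidences therefore falls to order one at $n\asymp n_c$. For larger $n$, the single best coincidence should take all the mass.

## 5 Theoretical Guarantees

We first record what exact inference does. Let $\Pi_\star$ be the prior conditioned on $\Omega$.

**Lemma 5.1.** *The set $\Omega$ is the intersection of $\operatorname{int}W$ with an open convex polyhedral cone. There is $\Delta>0$ such that every generic $w$ outside this cone satisfies*

$$\sum_x(\mu_\star(x)-\mu_w(x))R_{w^\star}(x)\ge\Delta.$$

*The posterior based on the true likelihood converges to $\Pi_\star$ in total variation, almost surely.*

Our main result gives the corresponding limits for KD-BIRL. Throughout, $\Gamma$ is a $k\times d$ matrix of independent standard normal variables.

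**Theorem 5.2.** *Assume (1).*

**(i) Correct phase.** *If $n/N\to0$, then $\|\Pi-\Pi_\star\|_{\rm TV}\to0$ in probability.*

**(ii) First threshold.** *If $n/N\to\rho\in(0,\infty)$, then $\Pi$ converges in distribution to the random probability measure on $\Omega$ with density proportional to*

$$p(w)\Big(1+\frac{\rho}{q(w)}\Big)^{-k/2}\exp\Big(-\frac{\chi_k^2}{2(1+\rho/q(w))}\Big),$$

*where $\chi^2_k$ is a single chi-squared variable with $k$ degrees of freedom.*

**(iii) Tilted phase.** *If $n/N\to\infty$ and $n/n_c\to0$, then $\Pi$ converges weakly, in probability, to the measure on $\Omega$ with density proportional to*

$$p(w)\,q(w)^{k/2}.$$

**(iv) Second threshold.** *If $n/n_c\to\beta\in(0,\infty)$, then $\Pi$ converges in distribution to the normalization of*

$$\sum_i p(\mathsf w_i)\,q(\mathsf w_i)^{d/2}J_i^{-1}e^{-\beta|y_i|^2/2}\,\delta_{\mathsf w_i}.$$

*Here $(\mathsf w_i,y_i,J_i)$ is a Poisson process on $\Omega\times\mathbb R^{k-d}\times(0,\infty)$ with intensity*

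$$d\Lambda=(2\pi)^{-k/2}2^{-d/2}\,q(w)^{(k-d)/2}J\,dw\,dy\,\mathcal L(dJ),$$

*and $\mathcal L$ is the law of $\det(\Gamma^\top\Gamma)^{1/2}$.*

**(v) Frozen phase.** *If $n/n_c\to\infty$, then $\Pi\Rightarrow\delta_{\mathsf w}$, where the random point $\mathsf w\in\Omega$ has density proportional to*

$$q(w)^{(k-d)/2}.$$

Every sequence satisfying (1) has a subsequence in one of these five cases, so the list is complete. Tabular rewards have $d>k$ and never freeze. Freezing is a consequence of using few features.

In the frozen phase, a smallest 95% credible ball shrinks to a point. Since $\mathsf w$ has a density, the probability that this ball contains $w^\star$ tends to zero.

**Corollary 5.3.** *Under (1), $\Pi(\Omega)\to1$ in probability. However, $\|\Pi-\Pi_\star\|_{\rm TV}\to0$ in probability if and only if $n/N\to0$.*

EVD is bounded and vanishes on $\Omega$, so its posterior mean tends to zero in every phase. The corollary also gives a repair. If KD-BIRL is run on only $\min(n,\lfloor\sqrt N\rfloor)$ of the test demonstrations, it recovers $\Pi_\star$ in every regime.

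One might instead keep $h$ fixed to suppress the noise. The last result shows that this can fail for a different reason.

**Theorem 5.4.** *Let $W=\mathbb R^d$ and $\mathcal X=\mathcal S\times\mathcal A$, and suppose $\Omega\ne\mathbb R^d$. Let $p$ and $q$ be centered isotropic Gaussian densities. Use the demonstration kernel $\mathbf 1\{x=x'\}$ and any fixed $h>0$. For each $n$, almost surely, $\Pi$ has a total variation limit $\Pi_n$ as $m\to\infty$.*

*Let $w_\circ$ be the unit vector in $\Omega$ farthest from $\partial\Omega$. Then, almost surely, the law of $w/|w|$ under $\Pi_n$ converges weakly to $\delta_{w_\circ}$ as $n\to\infty$.*

## 6 Example

Consider a $10\times10$ Gridworld with $\mathcal X=\mathcal S\times\mathcal A$ and a uniform initial state, so $k=99$. Use three features: the two coordinates, and an indicator of a hazard that is absent from this grid. Demonstrations then carry no information about the hazard weight $w^{(3)}$.

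Take a uniform prior on $[-1,1]^3$ and $q(w)\propto1+w^{(3)}/10$. Thus 52.5% of the training tasks have a positive hazard weight. The exact posterior probability of a positive weight is $1/2$. In the tilted phase, KD-BIRL reports

$$\Pi(w^{(3)}>0)\ \longrightarrow\ \frac{1.1^{50.5}-1}{1.1^{50.5}-0.9^{50.5}}\approx0.992 .$$

With the usual bandwidth order $h=m^{-1/7}$, we have $N\asymp m^{4/7}$ and $n_c\asymp m^{65/112}$. Hence $n=m^{0.6}$ already lies in the frozen phase. Both transitions occur within the regime $n\ll m$ for which KD-BIRL was designed.

## 7 Discussion

KD-BIRL finds the right equivalence class in every regime covered by (1). Its uncertainty within the class is right only while the test sample is small compared with the training sample *in one kernel window*. Drawing training rewards from the prior does not solve the problem: the tilted limit is then proportional to $p^{1+k/2}$. A uniform design removes the tilt but does not prevent freezing.

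**Limitations.** The results are asymptotic, with the environment and $\ell$ fixed. They assume optimal experts, independent demonstrations, and a vanishing bandwidth on demonstrations. They do not describe the experiments of Mandyam et al. (2024), which use only a few training tasks.

**Future Work.** For entropy-regularized experts, equivalence classes are typically lower-dimensional, and the thresholds may change. It would also be useful to know which neural likelihood estimators exhibit the same phases.

## References

- N. A. Cook and H. H. Nguyen. Universality of the minimum modulus for random trigonometric polynomials. *Discrete Analysis*, 2021.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.
- D. T. Frazier, R. Kelly, C. Drovandi, and D. J. Warne. The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068, 2024.
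- J. Hermans et al. A crisis in simulation-based inference? Beware, your posterior approximations can be unfaithful. *TMLR*, 2022.
- O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.
- A. Mandyam, D. Li, J. Yao, A. Jones, D. Cai, and B. E. Engelhardt. KD-BIRL: Kernel density Bayesian inverse reinforcement learning. *TMLR*, 2024. arXiv:2303.06827.
- H. R. Moon and F. Schorfheide. Bayesian and frequentist inference in partially identified models. *Econometrica*, 2012.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- D. J. Poirier. Revising beliefs in nonidentified models. *Econometric Theory*, 1998.
- D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. *IJCAI*, 2007.
- S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. *NeurIPS*, 2003.
- W. Schwarzer, J. Schneider, P. S. Thomas, and S. Niekum. Supervised reward inference. arXiv:2502.18447, 2025.
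- A. M. Stuart and A. L. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Mathematics of Computation*, 2018.
- O. Yakir and O. Zeitouni. The minimum modulus of Gaussian trigonometric polynomials. *Israel Journal of Mathematics*, 2021.
- P. Zattoni Scroccaro, B. Atasoy, and P. Mohajerin Esfahani. Learning in inverse optimization: Incenter cost, augmented suboptimality loss, and algorithms. *Operations Research*, 2024.

## A Proofs

Constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. Appendix B states the standard inequalities and the facts about random measures that we use.

### A.1 Proof of Lemma 5.1

The suboptimality of an occupancy measure is proportional to its average of $\max_{a'}Q_w^\star(s,a')-Q_w^\star(s,a)$. So an occupancy measure is optimal exactly when it is supported on greedy pairs. The policy that randomizes over all greedy actions visits every state that any optimal policy visits. Hence the union of the supports of the optimal occupancy measures consists of all greedy pairs at those states.

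For generic $w$, this union depends only on the maximizing vertex of the feature polytope. The union determines the expert's action at every state it can visit, and therefore determines $\mu_w$. Conversely, $\mu_w$ determines the vertex. So the required cone is the interior of the normal cone at the vertex of $w^\star$. The gap $\Delta$ exists because there are finitely many vertices.

Finally, $\mu_w$ takes finitely many values. For each value other than $\mu_\star$, the likelihood ratio against $\mu_\star$ tends to zero almost surely. ∎

### A.2 Notation and proof of Theorem 5.2(i)

Give $\mathbb R^{\mathcal X}$ the inner product with weight $1/\mu_\star(x)$ on $\mathcal X_\star$ and weight 1 elsewhere. Let $V$ be the $k$-dimensional subspace of vectors that are supported on $\mathcal X_\star$ and sum to zero. Write $e_x$ for the point mass at $x$. If $x\sim\mu_\star$, then $e_x-\mu_\star$ has identity covariance on $V$.

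Let $f$ be the empirical test distribution. Then $\sqrt n(f-\mu_\star)\Rightarrow\xi$, a standard Gaussian vector in $V$, and $|\xi|^2\sim\chi^2_k$. By Skorokhod representation and independence of the two datasets, we may treat $f$ as deterministic, with $\sqrt n(f-\mu_\star)\to\xi$. Define

$$D(w)=\sum_{x\in\mathcal X_\star}f(x)\log\frac{f(x)}{\widehat p(x\mid w)},\qquad\text{so that}\qquad \Pi(dw)\propto p(w)e^{-nD(w)}dw.$$

By (1), the off-diagonal entries of the demonstration kernel are negligible. Jensen's inequality gives $e^{-nD(w)}\le(\sum_x\widehat p(x\mid w))^n\le2$ for large $m$.

Suppose $n/N\to0$, and fix a generic $w\in\operatorname{int}W$. The map $w'\mapsto\mu_{w'}$ is constant near $w$. With probability tending to one, $\sum_j\kappa((w-w_j)/h)\ge cN$. Given such training rewards, $\widehat p(\cdot\mid w)$ has negligible bias, variance $O(1/N)$, and negligible mass outside the support of $\mu_w$. Thus $\widehat p(\cdot\mid w)=\mu_w+o_P(n^{-1/2})$.

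If $w\in\Omega$, Taylor expansion gives $nD(w)\to|\xi|^2/2$ in probability. Otherwise $nD(w)\to\infty$ in probability. Bounded convergence yields

$$\mathbb E\int_W p\,\big|e^{-nD}-e^{-|\xi|^2/2}\mathbf 1_\Omega\big|\,dw\to0,$$

which proves (i). ∎

In Sections A.3–A.7 we have $n\ge cN$. Put $\epsilon=\sqrt{N/n}\le C$ and $\nu=Th^d\asymp N$.

### A.3 Reduction to a random field

Fix a smooth radial cutoff $\vartheta:\mathbb R^d\to[0,1]$ that equals 1 on $|u|\le1/2$ and 0 on $|u|\ge1$. Set $\kappa_m(u)=\kappa(u)\vartheta(u/\log m)$. Let $b_j$ be the empirical distribution of task $j$, and let $\zeta_j=\sqrt\ell\,\operatorname{proj}_V(b_j-f)$. Define

$$
G(t)=\frac{\sum_j\kappa_m(t-w_j/h)\,\zeta_j}{\sqrt{\pi^{d/2}\nu}},\qquad
\widehat q(w)=\frac{\sum_j\kappa_m((w-w_j)/h)}{(2\pi)^{d/2}\nu}.
$$

Let $\bar b(w)$ be the average of the $b_j$ with weights $\kappa_m((w-w_j)/h)$. Then

$$\sqrt N\operatorname{proj}_V(\bar b(w)-f)=G(w/h)/\widehat q(w). \tag{2}$$

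**Three regions.** Tile $\mathbb R^d$ by cubes of side $\sqrt h$, and keep those contained in $\Omega$. For a kept cube $Q$, let $w_Q$ be its center and put $G_Q=G/q(w_Q)$. Its *core* $Q^\circ$ consists of the points at distance at least $2h\log m$ from its complement. Define

$$\omega(w)=\int\kappa(u)\,\mathbf 1\{w+hu\in W\setminus\Omega\}\,du,$$

$$B=\bigcup_QQ^\circ,\qquad Z=\{w\in W:\omega(w)\ge N^{-1/2}\log^2m\},\qquad E=W\setminus(B\cup Z).$$

The function $\omega$ is negligible on $B$, so these sets partition $W$ for large $m$.

Since $W$ is a convex body, $\{|u|\le1:w+hu\in W\}$ has volume at least $c$ for every $w\in W$. Therefore

$$\operatorname{vol}\{|u|\le1:w+hu\in\Omega\}\ge c\qquad(w\in B\cup E). \tag{3}$$

In particular, $E$ lies within $h$ of $\Omega$. Every point of $E$ or of $\Omega\setminus B$ is thus within $C\sqrt h$ of $\partial\Omega$, or within $2h\log m$ of a face of a kept cube. Since $\Omega$ is convex, both $\Omega\setminus B$ and the $h$-neighborhood of $E$ have volume $O(\sqrt h\log m)$.

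**Independence.** Let $T_Q$ count the training rewards in $Q$. By Bernstein's inequality, the event that $|T_Q/(T\int_Qq)-1|\le\nu^{-1/4}$ for all $Q$ is overwhelming. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on any such values of the $T_Q$.

Under $\mathbb P'$, the restrictions of $G$ to the sets $Q^\circ/h$ are independent. The tasks within $Q$ are i.i.d., and their rescaled locations $w_j/h$ have intensity $(1+o(1))\nu q(w_Q)$, uniformly. All our estimates are uniform in the conditioning. Limits for functionals of $G$ on $B/h$ therefore transfer to the original law.

**Lemma A.1.** *The following hold with overwhelming probability, uniformly in the location. Parts (c) and (d) allow a negligible additive error.*

*(a) $G$ and its first two derivatives are bounded by $\log^5m$ within distance $1/\log m$ of $(B\cup E)/h$. On $B/h$, this also holds under $\mathbb P'$.*

*(b) $ND(w)\ge c\log^4m$ on $Z$.*

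*(c) $ND(w)\ge c|G(w/h)|^2$ on $W$.*

*(d) $2ND(w)=(1+o(1))|G_Q(w/h)|^2$ on each $Q^\circ$.*

*Proof.* Consider a sum $\nu^{-1/2}\sum_j\partial^\alpha\kappa_m(t-w_j/h)\eta_j$, where $|\alpha|\le2$ and $\eta_j$ is a bounded function of task $j$. Its terms are $O(\nu^{-1/2})$ and its variance is $O(1)$. By Bernstein's inequality, it differs from its mean by more than $\log m$ with probability at most $2e^{-c\log^2m}$. Its Lipschitz constant is polynomial in $m$. A union bound over a polynomial-size net therefore bounds the deviation by $2\log m$ for all relevant $t$. The same argument applies under $\mathbb P'$ on $B/h$.

Taking $\eta_j=1$ gives $c\le\widehat q\le C$ on $W$, and $\widehat q=(1+o(1))q(w_Q)$ on $Q^\circ$. It follows that $\widehat p(\cdot\mid w)-\bar b(w)$ is uniformly negligible. Pinsker's inequality then gives $D\ge\frac12\|\bar b-f\|_1^2$, up to a negligible error. With (2), this proves (c).

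For (a), the conditional mean $\mathbb E[\zeta_j\mid w_j]$ is $O(n^{-1/2})$ on $\Omega$ and $O(1)$ elsewhere. Also $|\partial^\alpha\kappa_m(u+z)|\le C\kappa(u)\log^2m$ when $|z|\le1/\log m$. For $w\notin Z$, we obtain

$$|\mathbb E\,\partial^\alpha G(w/h+z)|\le C\sqrt\nu\,\big(n^{-1/2}+\omega(w)\log^2m\big)\le C\log^4m.$$

Under $\mathbb P'$ the mean on $B/h$ is $O(1)$. This proves (a).

For (b), take $\alpha=0$ and $\eta_j=\sum_x(b_j(x)-f(x))R_{w^\star}(x)$. By Lemma 5.1, the sum has mean at most $\sqrt\nu(Cn^{-1/2}-c\,\omega(w))$, which is at most $-c\log^2m$ on $Z$. Hence $\|\bar b-f\|_1\ge cN^{-1/2}\log^2m$ there.

On $B$, the vector $\bar b-f$ belongs to $V$, and it is $o(1)$ by (a) and (2). Taylor expansion gives $\mathrm{KL}(f\,\|\,\bar b)=\frac12(1+o(1))|\bar b-f|^2$, which proves (d). ∎

### A.4 Small-ball estimates and a local limit theorem

In this section $s\ge m^{-A}$ for some fixed $A$.

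**Lemma A.2.** *Let $t,t'\in Q^\circ/h$ and $\tau=\min(|t-t'|,1)$. Then*

$$\sup_{v\in V}\mathbb E'e^{-|G(t)-v|^2/s^2}\le Cs^k, \tag{4}$$

$$\mathbb E'e^{-(|G(t)|^2+|G(t')|^2)/s^2}\le Cs^{2k}\max(s,\tau)^{-k}, \tag{5}$$

$$\mathbb E'\big[\|\nabla G(t)\|^{k+1}\mathbf 1\{|G(t)|\le s\}\big]\le Cs^k. \tag{6}$$

*Inequality (4) also holds under the original law for $t\in E/h$.*

*Proof.* **Step 1: oscillation.** Suppose $g$ has $C^2$ norm at most $M$ on the ball of radius 2. Suppose also that $|\nabla g|\ge1/M$ on a subset $U$ of the unit ball with volume at least $1/M$. We claim that

$$\int_U(1-\cos\lambda g(u))\,du\ge c_M\min(\lambda^2,1)\qquad(\lambda\in\mathbb R). \tag{7}$$

Cover the unit ball by small cubes on which $\nabla g$ varies by at most $1/(2M\sqrt d)$. One cube meets $U$ in volume at least $c_M$. On that cube, some partial derivative has absolute value at least $1/(2M\sqrt d)$. So the image under $g$ of Lebesgue measure on this part of $U$ has mass at least $c_M$, density at most $C_M$, and support in $[-M,M]$.

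The set of $y\in[-M,M]$ with $\operatorname{dist}(\lambda y,2\pi\mathbb Z)<\eta\min(|\lambda|,1)$ has length at most $C_M\eta$. For small $\eta$, half the mass lies outside it. This proves (7).

**Step 2: one point.** Let $Y_j$ be i.i.d. real variables that vanish with probability at least $1/2$. Then

$$|\mathbb Ee^{iY_1}|^2=1-\mathbb E(1-\cos(Y_1-Y_2))\le1-\mathbb E(1-\cos Y_1),$$

and consequently

$$\big|\mathbb Ee^{i\sum_jY_j}\big|\le\exp\Big(-\tfrac12\sum_j\mathbb E(1-\cos Y_j)\Big). \tag{8}$$

Apply this to the summands of $\langle\theta,G(t)\rangle$, using only the tasks in $Q$ under $\mathbb P'$. Under either law, each summand vanishes with probability $1-o(1)$.

The differences $e_x-e_{x'}$ with $x,x'\in\mathcal X_\star$ span $V$. So some $x\in\mathcal X_\star$ has $|\langle\theta,e_x-f\rangle|\ge c|\theta|$. A task in $\Omega$ has $b_j=e_x$ with probability $\mu_\star(x)^\ell\ge c$. Restrict the expectations in (8) to this event. Then use (7) with $g=\kappa$, taking $U$ to be the set in (3) minus a small ball around zero. We get

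$$\sum_j\mathbb E(1-\cos Y_j)\ge c\min(|\theta|^2,\nu). \tag{9}$$

The characteristic function of $G(t)$ is therefore bounded by $e^{-c|\theta|^2}+e^{-c\nu}$.

**Step 3: two points.** The same bound holds for the $2k$-dimensional vector $(G(t),(G(t')-G(t))/\tau)$ when $t\ne t'$. Put $z=t'-t$. To repeat Step 2, we need (7) uniformly for the functions

$$g(u)=\alpha\kappa_m(u)+\alpha'\,\frac{\kappa_m(u-z)-\kappa_m(u)}{\tau},\qquad \alpha^2+\alpha'^2=1,$$

on a unit ball centered at $0$ or at $z$.

Fix a large constant $z_0$. If $|z|>z_0$, one of the two kernels has a coefficient of absolute value at least $1/3$. Near its center the other kernel is small in $C^1$, so (7) applies.

If $|z|\le z_0$, we may replace $\kappa_m$ by $\kappa$. The resulting family has compact closure in $C^2$ on the ball of radius 2. Taking the closure adds only the functions $\alpha\kappa-\alpha'\partial_e\kappa$ with $|e|=1$. Every member is nonzero, real analytic, and vanishes at infinity, so it is nonconstant on the unit ball. By compactness, the hypotheses of (7) hold with a single $M$.

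**Step 4: inversion.** Suppose $X$ has characteristic function $\varphi$ with $|\varphi(\theta)|\le e^{-c|\theta|^2}+e^{-c\nu}$. For independent $\Theta_i\sim\mathcal N(0,2/s_i^2)$,

$$\mathbb Ee^{-\sum_i(X_i-v_i)^2/s_i^2}\le\mathbb E|\varphi(\Theta)|\le C\prod_is_i+e^{-c\nu}.$$

The last term is negligible, so (4) follows. Next,

$$|G(t)|^2+|G(t')|^2\ge\tfrac14\big(|G(t)|^2+|G(t')-G(t)|^2\big).$$

Step 3, with scales $2s$ and $2s/\tau$, thus bounds the left side of (5) by $Cs^{2k}\tau^{-k}$. Together with (4), this proves (5).

For (6), split the tasks in $Q$ into two halves, so that $G=G^1+G^2$ with independent terms. Each half satisfies (4). Each has $\mathbb E'\|\nabla G^i(t)\|^{k+1}\le C$, because its mean is bounded and Bernstein's inequality controls its tails. To bound the contribution of $\nabla G^1$, condition on $G^1$ and apply (4) to $G^2$. Then exchange the halves. ∎

Lemma A.1(b,c), inequality (4), and $\operatorname{vol}E\to0$ show that the region outside $B$ can be ignored. For $m^{-A}\le s\le C$,

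$$s^{-k}\int_{W\setminus B}e^{-ND(w)/s^2}\,dw\to0\quad\text{in probability}. \tag{10}$$

**Lemma A.3.** *Suppose $\epsilon\to\epsilon_0$, $t\in Q^\circ/h$, and $w_Q\to w$. Write $q=q(w)$. Under $\mathbb P'$,*

$$(G_Q(t),\nabla G_Q(t))\Rightarrow\big(-\epsilon_0\xi+q^{-1/2}\Gamma_0,\ (2q)^{-1/2}\Gamma\big),$$

*where $\Gamma_0$ is standard Gaussian in $V$ and independent of $\Gamma$.*

*Suppose also that $\epsilon_0=0$ and $s\to0$. Let $\Phi_m\to\Phi$ locally uniformly, with $\Phi$ continuous and $|\Phi_m(v,M)|\le Ce^{-a|v|^2}$ for some $a>0$. Then*

$$s^{-k}\,\mathbb E'\Phi_m\big(G_Q(t)/s,\nabla G_Q(t)\big)\to\Big(\frac q{2\pi}\Big)^{k/2}\int_V\mathbb E\,\Phi\big(v,(2q)^{-1/2}\Gamma\big)\,dv. \tag{11}$$

*Proof.* Within $Q$, the $\zeta_j$ are independent of the locations. They have identity covariance and mean $-\sqrt{\ell/n}\,(\xi+o(1))$. We also have

$$\int\kappa=(2\pi)^{d/2},\quad\int\kappa^2=\pi^{d/2},\quad\int\nabla\kappa=\int\kappa\nabla\kappa=0,\quad\int\nabla\kappa\nabla\kappa^\top=\tfrac12\pi^{d/2}I.$$

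These give the stated limiting mean and covariance. The summands are $O(\nu^{-1/2})$, so Lindeberg's theorem proves the first claim.

For the second, fix $\alpha\in V$ and a matrix $M$. Let $g(v)=e^{-a|v|^2+i\langle\alpha,v\rangle}$. Fourier inversion gives

$$s^{-k}\mathbb E'\big[g(G_Q/s)e^{i\langle M,\nabla G_Q\rangle}\big]=(2\pi)^{-k}\int\widehat g(s\theta)\,\mathbb E'e^{i\langle\theta,G_Q\rangle+i\langle M,\nabla G_Q\rangle}\,d\theta.$$

Use (8), (9), and the inequality $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$. They bound the expectation on the right by $C_Me^{-c\min(|\theta|^2,\nu)}$. The range $|\theta|>\sqrt\nu$ therefore contributes $O(s^{-k}e^{-c\nu})$. On the remaining range, dominated convergence and the first claim give the limit

$$(q/2\pi)^{k/2}\,\widehat g(0)\,\mathbb Ee^{i\langle M,(2q)^{-1/2}\Gamma\rangle}.$$

By Lévy's continuity theorem, the laws of $(G_Q/s,\nabla G_Q)$, weighted by $s^{-k}e^{-a|v|^2}$, converge weakly as finite measures. This implies (11). ∎

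### A.5 Proof of Theorem 5.2(ii) and (iii)

Here $\epsilon\to\epsilon_0$, where $\epsilon_0=\rho^{-1/2}$ in (ii) and $\epsilon_0=0$ in (iii). In both cases $n/n_c\to0$. For $a>0$, put

$$\Psi_a(w)=\big(\epsilon_0^2+a/q(w)\big)^{-k/2}\exp\Big(-\frac{a\epsilon_0^2|\xi|^2}{2(\epsilon_0^2+a/q(w))}\Big).$$

We claim that, for continuous $g\ge0$,

$$\epsilon^{-k}\int_Wg\,e^{-anD}\,dw\to\int_\Omega g\,\Psi_a\,dw\quad\text{in probability}. \tag{12}$$

Let $X_Q=\epsilon^{-k}\int_{Q^\circ}g(w)e^{-a|G_Q(w/h)|^2/(2\epsilon^2)}dw$. Use the first part of Lemma A.3 if $\epsilon_0>0$, and (11) with $s=\epsilon$ otherwise. The lemma holds along arbitrary sequences of cubes and points, so its convergence is uniform. A Gaussian integral then gives $\sum_Q\mathbb E'X_Q\to\int_\Omega g\Psi_a$.

By independence and (5),

$$\operatorname{Var}'\Big(\sum_QX_Q\Big)\le Ch^{d/2}+Ch^d\int_{|z|\le1}\max(\epsilon,|z|)^{-k}\,dz.$$

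If $k\le d$, the last term is $O(h^d\log m)$. If $k>d$, it is $O(h^d\epsilon^{d-k})=O((n/n_c)^{(k-d)/2})$. The variance tends to zero in both cases.

Lemma A.1(d) sandwiches the part of (12) over $B$ between two such sums, with $a$ replaced by $a(1\pm\eta)$, up to factors $1+o(1)$. Letting $\eta\downarrow0$ and using (10) proves (12). Taking $a=1$ and normalizing proves (ii) and (iii). ∎

### A.6 Proof of Theorem 5.2(iv)

In this section and the next, $k>d$ and $\epsilon\to0$. Put

$$\sigma=h^{d/(k-d)},\qquad\text{so that}\qquad n_c=N/\sigma^2,\qquad \sigma^{-k}h^d=\sigma^{-d}.$$

For $w\in Q^\circ$, define the *level* $Y(w)=|G_Q(w/h)|/\sigma$.

Call $F(w,y)$ *admissible* if it is a finite sum of products $g(w)F_0(y)$ of the following kind. The factor $g\ge0$ is bounded and almost everywhere continuous. The factor $F_0\ge0$ is Lipschitz and satisfies $F_0(y)\le Ce^{-cy^2}$. For such $F$, set

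$$X_Q=\sigma^{-k}\int_{Q^\circ}F(w_Q,Y(w))\,dw,\qquad X(F)=\sum_QX_Q,$$

$$\bar F(w,y)=\int_{\mathbb R^d}F\big(w,\sqrt{|y|^2+|z|^2}\big)\,dz\qquad(y\in\mathbb R^{k-d}).$$

**Lemma A.4.** *For admissible $F$,*

$$\mathbb E'e^{-X(F)}\to\exp\Big(-\int\big(1-e^{-(2q(w))^{d/2}\bar F(w,y)/J}\big)\,d\Lambda\Big).$$

*Proof.* The $X_Q$ are independent, and $\max_Q\mathbb E'X_Q\le Ch^{d/2}$ by (4). So it suffices to find the limit of $\sum_Q\mathbb E'(1-e^{-X_Q})$.

Let $\psi(x)=(1-e^{-x})/x$, with $\psi(0)=1$. This function is bounded by 1 and is 1-Lipschitz on $[0,\infty)$. We have

$$\sum_Q\mathbb E'(1-e^{-X_Q})=\sum_Q\int_{Q^\circ}\sigma^{-k}\,\mathbb E'\big[F(w_Q,Y(w))\,\psi(X_Q)\big]\,dw. \tag{13}$$

The integrand is bounded, by (4). We may therefore discard the points within $h$ of the boundary of their core, since their total volume tends to zero.

For a remaining point $w$, put $t=w/h$. Then

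$$X_Q=\int_{t+\sigma z\in Q^\circ/h}F\big(w_Q,|G_Q(t+\sigma z)|/\sigma\big)\,dz.$$

Fix $r\ge1$. By (5), removing the range $|z|>r$ from this integral changes the integrand of (13) by at most

$$C\sigma^{k-d}\int_{r\sigma<|u|\le Ch^{-1/2}}\min(|u|,1)^{-k}\,du\le C\big(r^{d-k}+h^{d/2}\big).$$

On $|z|\le r$, Lemma A.1(a) gives, with overwhelming probability,

$$G_Q(t+\sigma z)/\sigma=G_Q(t)/\sigma+\nabla G_Q(t)z+O(r^2\sigma\log^5m).$$

Replacing the field by this linearization changes the integrand of (13) by $o(1)$.

Now apply (11), with $s=\sigma$, at each $w$ where the factors $g$ are continuous. Use bounded convergence in $w$, and then let $r\to\infty$. Writing $M=(2q(w))^{-1/2}\Gamma$, we find that (13) tends to

$$\int_\Omega\Big(\frac{q(w)}{2\pi}\Big)^{k/2}\mathbb E\int_VF(w,|v|)\,\psi\Big(\int_{\mathbb R^d}F(w,|v+Mz|)\,dz\Big)dv\,dw.$$

Almost surely $M$ has rank $d$. Decompose $v=y+v'$, with $v'$ in the range of $M$ and $y$ orthogonal to it. The argument of $\psi$ is $\bar F(w,y)/J_M$, where

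$$J_M=\det(M^\top M)^{1/2}=(2q(w))^{-d/2}\det(\Gamma^\top\Gamma)^{1/2}.$$

Integrating over $v'$ gives $\bar F\,\psi(\bar F/J_M)=J_M(1-e^{-\bar F/J_M})$. Substituting this yields the stated integral against $\Lambda$. ∎

Suppose $n/n_c\to\beta\in(0,\infty)$. By Lemma A.1(d), $nD=(\beta+o(1))Y^2/2+o(1)$ on $B$. Apply Lemma A.4 to $F=g(w)p(w)e^{-\beta'y^2/2}$, with $g\ge0$ continuous. Let $\beta'$ approach $\beta$ from both sides, and use (10) with $s=\epsilon\asymp\sigma$.

This shows that the Laplace functionals of $\sigma^{-k}p\,e^{-nD}dw$ converge to those of

$$(4\pi/\beta)^{d/2}\sum_ip(\mathsf w_i)\,q(\mathsf w_i)^{d/2}J_i^{-1}e^{-\beta|y_i|^2/2}\,\delta_{\mathsf w_i}.$$

The total mass of this measure has finite expectation. It is almost surely positive because $\Lambda$ is infinite. Normalization is continuous at nonzero finite measures, so (iv) follows. ∎

### A.7 Proof of Theorem 5.2(v)

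**Step 1: low points lie in wells that are not too narrow.** Fix $L\ge1$ and $r\ge2L$. We claim that, with probability at least $1-C/r-o(1)$, every $w\in B$ with $Y(w)\le L$ has $\|\nabla G_Q(w/h)\|\le r$.

Choose a $\sigma$-net in each $Q^\circ/h$, using $O(\sigma^{-k})$ points in total. By Lemma A.1(a), $\nabla G_Q$ varies by at most 1 over distance $\sigma$. A violation of the claim thus produces a net point $t$ with

$$\|\nabla G_Q(t)\|\ge r/2,\qquad|G_Q(t)|\le3\sigma\|\nabla G_Q(t)\|.$$

Split into the ranges $2^{i-1}r\le\|\nabla G_Q(t)\|\le2^ir$. By (6), this event has probability at most

$$C\sum_{i\ge0}(2^ir)^{-k-1}(2^ir\sigma)^k\le C\sigma^k/r.$$

A union bound proves the claim. On the resulting event, for $0<\eta<1$ and every $w\in Q^\circ$ with $Y(w)\le L$,

$$\sigma^{-k}\operatorname{vol}\{w'\in Q^\circ:Y(w')\le Y(w)+\eta\}\ge c(\eta/r)^d. \tag{14}$$

**Step 2: the minimum levels.** Partition $\Omega$ into its nonempty intersections $U_1,\dots,U_K$ with a fixed grid of half-open boxes. Let $B_a$ be the union of the cores whose centers lie in $U_a$. Put

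$$Y_a=\min_{B_a}Y,\qquad\lambda_a=\int_{U_a}q^{(k-d)/2}dw>0.$$

Fix $y_1,\dots,y_K>0$, and take $F(w,y)=\lambda\sum_a\mathbf 1_{U_a}(w)(y_a-y)_+$. Lemma A.4 and monotone convergence give

$$\lim_{\lambda\to\infty}\lim_{m\to\infty}\mathbb Ee^{-X(F)}=\exp\Big(-c_*\sum_a\lambda_ay_a^{k-d}\Big),$$

where $c_*>0$ depends only on $k$ and $d$.

If $Y_a\ge y_a$ for all $a$, then $X(F)=0$. If some $Y_a\le y_a-2\eta$, then (14) bounds $X(F)$ from below. For large $r$, we obtain

$$\mathbb P(Y_a\ge y_a\ \forall a)\le\mathbb Ee^{-X(F)}\le\mathbb P(Y_a>y_a-2\eta\ \forall a)+\frac Cr+e^{-c\lambda\eta^{d+1}r^{-d}}+o(1).$$

Let $m$, $\lambda$ and $r$ tend to infinity, in that order. Since the $y_a$ and $\eta$ are arbitrary, the variables $Y_a^{k-d}$ converge jointly to independent exponentials with rates $c_*\lambda_a$. In particular, $Y_a$ is the smallest with limiting probability $\lambda_a/\sum_{a'}\lambda_{a'}$.

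**Step 3: there are no competitors outside $B$.** Put $H=n_cD=ND/\sigma^2$. We claim that $\inf_{W\setminus B}H\to\infty$ in probability. On $Z$ this follows from Lemma A.1(b).

A maximal $\sigma$-separated subset of $E/h$ has $O(\sigma^{-k}\sqrt h\log m)$ points. Suppose $|G|\le L\sigma$ somewhere in $E/h$. By Lemma A.1(a), $|G|\le(L+\log^5m)\sigma$ at one of these points. By (4), this has probability $O(\sqrt h\log^{5k+1}m)=o(1)$. Lemma A.1(c) now proves the claim.

**Step 4: the lowest level wins.** Let $\beta_m=n/n_c\to\infty$, so that $\Pi(dw)\propto p\,e^{-\beta_mH}dw$. By (4), (10) and Lemma A.1(d),

$$\sigma^{-k}\int_We^{-H}dw=O_P(1).$$

Let $a$ minimize $Y_a$. Choose $L$ and $r$ large and $\eta$ small. By Steps 1 and 2, with limiting probability as close to one as we wish, (14) holds, $Y_a\le L$, and every other $Y_{a'}$ exceeds $Y_a+3\eta$.

Lemma A.1(d) and Step 3 then give $H\ge(Y_a+2\eta)^2/2$ outside $B_a$. By (14), we have $H\le(Y_a+\eta)^2/2+o(1)$ on a subset of $B_a$ with volume at least $c\sigma^k(\eta/r)^d$. Therefore

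$$\frac{\Pi(W\setminus B_a)}{\Pi(B_a)}\le O_P(1)\exp\Big(-\frac{\beta_m-1}2(Y_a+2\eta)^2+\frac{\beta_m}2\big((Y_a+\eta)^2+o(1)\big)\Big)\to0.$$

So asymptotically all posterior mass lies within $O(\sqrt h)$ of a single set $U_a$, chosen with probability proportional to $\lambda_a$. Letting the mesh of the grid tend to zero proves (v). ∎

### A.8 Proof of Corollary 5.3

Pass to a subsequence in one of the five cases. Every limit gives full mass to the open set $\Omega$, so $\Pi(\Omega)\to1$ by the portmanteau theorem.

Case (i) gives convergence in total variation. In cases (iv) and (v), the limit is atomic and differs from $\Pi_\star$. In cases (ii) and (iii), (12) shows that the Hellinger affinity of $\Pi$ and $\Pi_\star$ is at most

$$\frac{\epsilon_0^{k/2}\int_\Omega p\,\Psi_{1/2}}{\big(\int_\Omega p\cdot\int_\Omega p\,\Psi_1\big)^{1/2}}+o_P(1).$$

The ratio is zero if $\epsilon_0=0$. Otherwise $\epsilon_0^k\Psi_a(w)=\mathbb E\,L_w^a$ for the nonconstant random variable

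$$L_w=\exp\big(-|q(w)^{-1/2}\Gamma_0-\epsilon_0\xi|^2/(2\epsilon_0^2)\big).$$

The strict Cauchy–Schwarz inequality then makes the ratio less than one. Convergence in total variation would force the affinity to tend to one, so it fails in these cases. ∎

### A.9 Proof of Theorem 5.4

Write $q=\mathcal N(0,a^2I)$ and $\alpha=a^2/(a^2+h^2)$. By the strong law, $\widehat p(\cdot\mid w)$ converges to the average of $\mu_{w'}$ over $w'\sim\mathcal N(\alpha w,\alpha h^2I)$. Likelihoods are at most one, so Fubini's theorem and dominated convergence give $\Pi_n$.

Experts are invariant under positive scaling of the reward. With $u=\sqrt\alpha\,w/h$, the limiting likelihood is therefore $\mathbb E\mu_{u+z}$, where $z\sim\mathcal N(0,I)$. The prior on $u$ is $\mathcal N(0,b^2I)$ for some $b>0$.

Write $\Omega=\{u:\langle a_i,u\rangle>0,\ i\le K\}$ with unit normals $a_i$. Define

$$M(u)=\min_i\langle a_i,u\rangle,\qquad\theta(u)=\mathbb P(u+z\notin\Omega).$$

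If $\bar\Phi$ is the standard normal tail, then $\bar\Phi(M(u))\le\theta(u)\le K\bar\Phi(M(u))$. The closed convex set $\{M\ge1\}$ has a unique point $u_0$ of least norm. By homogeneity, $w_\circ=u_0/|u_0|$.

A deterministic policy whose occupancy is supported on $\mathcal X_\star$ agrees with the test expert wherever it goes. Its occupancy is then $\mu_\star$. So each of the finitely many other occupancies gives $\mathcal X_\star$ mass less than one.

Let $L(u)$ be the likelihood of the test sample divided by its likelihood under $\mu_\star$. Using $\log x\le x-1$ and $f\to\mu_\star$, we have, almost surely for all large $n$ and all $u$,

$$\log(1-\theta(u))\le\frac1n\log L(u)\le\mathbb E\Big[\sum_{x\in\mathcal X_\star}\frac{f(x)\mu_{u+z}(x)}{\mu_\star(x)}-1\Big]\le-c\,\theta(u).$$

Put $r_n=\sqrt{2\log n}$ and fix $\eta\in(0,1)$. For large $n$, these bounds give:

- $L\le1$ everywhere;
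- $L\ge1/2$ on $\{M\ge r_n\}$;
- $L\le e^{-cn^\eta}$ on $\{M\le(1-\eta)r_n\}$.

The set $\{M\ge r_n\}$ has prior mass at least $n^{-|u_0|^2/b^2-o(1)}$. The same lower bound thus holds for the normalizing constant. Hence $\{M\le(1-\eta)r_n\}$ has vanishing posterior mass.

Given $\eta'>0$, uniqueness of $u_0$ lets us choose $\eta,\eta''>0$ such that

$$M(v)\ge1-\eta\ \text{ and }\ |v-u_0|\ge\eta'\quad\Longrightarrow\quad|v|^2\ge|u_0|^2+\eta''.$$

The dilate by $r_n$ of the set of such $v$ has prior mass at most $n^{-(|u_0|^2+\eta'')/b^2+o(1)}$. Its posterior mass also vanishes. Thus $u/r_n\to u_0$ under $\Pi_n$, which proves the theorem. ∎

## B Standard Results

**Bernstein's inequality.** Let $Y_j$ be independent and centered, with $|Y_j|\le b$ and $\sum_j\mathbb EY_j^2\le v$. Then

$$\mathbb P\Big(\Big|\sum_jY_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**Pinsker's inequality.** For probability vectors $f$ and $g$, $\mathrm{KL}(f\,\|\,g)\ge\frac12\|f-g\|_1^2$.

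**Laplace functionals** (Kallenberg, 2017, Chapters 3–4). Let $\eta_m$ and $\eta$ be finite random measures on a compact metric space. Then $\eta_m\Rightarrow\eta$ if and only if $\mathbb Ee^{-\int g\,d\eta_m}\to\mathbb Ee^{-\int g\,d\eta}$ for every continuous $g\ge0$. If $(z_i)$ is a Poisson process with intensity $\Lambda$ and $g\ge0$ is measurable, then

$$\mathbb Ee^{-\sum_ig(z_i)}=\exp\Big(-\int(1-e^{-g})\,d\Lambda\Big),\qquad\mathbb E\sum_ig(z_i)=\int g\,d\Lambda.$$
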